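# RISK AVERSION REVERSES THE ROBBINS–MONRO CONDITION FOR BAYESIAN STOCHASTIC GRADIENT DESCENT WITH DECISION-DEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic optimization in which an unknown distribution is learned from streaming data that depend on the decisions. At each stage, the decision takes one stochastic gradient step on a risk functional of the objective under the Bayesian posterior. We determine which step sizes $a_t$ make this procedure consistent. For every spectral risk functional other than the expectation, a regular step size sequence works for all problems if and only if $\sum a_t^2=\infty$, which is the opposite of the Robbins–Monro condition. Sufficiency holds for arbitrary priors and needs no identifiability. For a conjugate Gaussian model in any dimension we prove a zero–one law, which covers Value-at-Risk and Conditional Value-at-Risk. With $a_t=at^{-\gamma}$, the decisions converge almost surely to the optimum if $\gamma\le 1/2$. If $1/2<\gamma<1$, they converge almost surely to a wrong point, however slight the risk aversion.

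**Key words.** Bayesian risk optimization, streaming input data, stochastic gradient descent, endogenous uncertainty, incomplete learning

**AMS subject classifications.** 90C15, 62L20

## 1. Introduction

The distribution in a stochastic optimization problem usually has to be estimated, and a decision that ignores the estimation error can perform badly. Bayesian risk optimization (BRO) [22, 21] hedges against this error. It minimizes a risk functional of the objective under the posterior, such as Value-at-Risk (VaR) or Conditional Value-at-Risk (CVaR). With independent data the hedge is harmless in the long run, because BRO solutions approach the true optimum as the sample grows [21]. Stochastic gradient methods for a fixed data set are developed in [2].

When data arrive over time, estimation and optimization are interleaved [19, 8]. Liu, Lin, and Zhou [15] proposed Bayesian-SGD, which alternates a posterior update with stochastic gradient descent (SGD) on the posterior mean of the objective. They allow the data to depend on the current decision, and they analyze that case for a discrete parameter space under an identifiability condition. They close by asking for an extension to other risk functionals, naming VaR and CVaR. This extension is what would make the method an online version of BRO, since the posterior mean provides no hedge.

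We answer this question for decision-dependent data. A risk-averse objective favors decisions whose performance is already known. It therefore pulls the iterates toward past decisions, where new data say little about the gradient. The simulation noise in SGD pushes them away. The step size decides which effect prevails. The classical requirement $\sum a_t^2<\infty$ [17], met for example by the steps $2/(t+5)$ in the experiments of [15], turns out to be exactly the condition under which the method can fail.

Our problem is related to incomplete learning by greedy policies [14, 6, 7], which is usually repaired by forced experimentation [3, 11]. The closest result is that of Kaji, Kandori, and Yamamoto [10]. In a Gaussian regression with a scalar decision, they prove almost sure failure for deterministic rules that are smooth in the posterior mean and covariance near complete information and satisfy a transversality condition. Our decisions are multivariate and randomized, and our objective contains a standard deviation, which is not smooth at complete information. In the other direction, Lai and Robbins [13] observed that the fluctuations of a stochastic approximation scheme can suffice to estimate a slope.

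That caution discourages experimentation is known in economics. Battigalli et al. [1] describe long-run biases under ambiguity aversion, and Ilut, Valchev, and Vincent [9] show that ambiguity creates kinks at past prices. Our two-point counterexample uses such a kink. Our Gaussian result does not, since its objectives are smooth. Wang and Zhou [20] add exploration to Bayesian risk-averse reinforcement learning by posterior sampling. Work on performative prediction [16, 4] also treats decision-dependent data, but mainly seeks equilibrium points. None of these works gives a threshold on the step size.

The paper makes three contributions. First, we prove that $\sum a_t^2=\infty$ gives convergence for any prior and any spectral risk functional, without identifiability (Theorem 3.6). Second, we prove that this condition is necessary whenever the functional is not the expectation (Theorem 3.7). Third, we show that failure is not confined to special examples. In a conjugate Gaussian model of any dimension it has probability one (Theorem 3.10). The transition there is abrupt: with steps $at^{-\gamma}$, the optimality gap is at most $t^{-\gamma+o(1)}$ for $\gamma<1/2$ (Theorem 3.15), and it has a positive limit for $1/2<\gamma<1$.

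Section 2 describes the algorithm, Section 3 analyzes it, and Section 4 concludes. Longer proofs are in the appendices.

## 2. A risk-averse Bayesian SGD algorithm for streaming input data

Consider the problem
$$\min_{x\in\mathbb R^d} H(x,\theta^c),\qquad H(x,\theta):=\mathbb E_{f(\cdot;x,\theta)}[h(x,\xi)].$$
The unknown parameter $\theta^c$ lies in a Polish space $\Theta$ with prior $\pi_0$. At stage $t$ we observe $y_t\sim f(\cdot;x_t,\theta^c)$ and form the posterior $\pi_t(d\theta)\propto f(y_t;x_t,\theta)\pi_{t-1}(d\theta)$. Gradients are always taken in $x$.

Let $w\in L^2(0,1)$ be nonnegative and nondecreasing with $\int w=1$. The *spectral risk* of a function $Z(\theta)$ with quantile function $F_Z^{-1}$ under $\pi$ is
$$\rho_\pi(Z)=\int_0^1F_Z^{-1}(u)\,w(u)\,du .$$
The expectation corresponds to $w\equiv1$, and CVaR at level $\alpha$ to $w=\mathbf 1_{(\alpha,1)}/(1-\alpha)$. The objective at stage $t$ is
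$$R_t(x)=\rho_{\pi_t}(H(x,\theta)).$$

By the rearrangement inequality, $\rho_\pi(Z)=\max_q\mathbb E_\pi[qZ]$. The maximum runs over densities $q=\mathbb E[w(U)\mid\theta]$, where $U$ is a uniform variable coupled with $\theta$. Each such $q$ satisfies $q\ge w(0+)$ and $\|q\|_2\le\|w\|_2$. Let $q_t$ be a maximizer for $Z=H(x_t,\theta)$, and write
$$\nabla R_t(x_t):=\mathbb E_{\pi_t}[q_t\nabla H(x_t,\theta)].$$
This is the gradient of $R_t$ when one exists, and it is a subgradient when every $H(\cdot,\theta)$ is convex. To estimate it, one can draw $\tilde\theta$ from $q_t\pi_t$ and simulate an unbiased estimator of $\nabla H(x_t,\tilde\theta)$. As in the analysis of [15], posterior computations are exact, and each stage has one observation and one SGD step.

**Algorithm 2.1** (risk-averse Bayesian-SGD). Choose $x_1$, $\pi_0$, and step sizes $\{a_t\}$. For $t=1,2,\dots$:

- Observe $y_t\sim f(\cdot;x_t,\theta^c)$ and compute $\pi_t$.
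- Simulate an unbiased estimator $\hat g_t=\nabla R_t(x_t)+\zeta_t$.
- Set $x_{t+1}=x_t-a_t\hat g_t$.

## 3. Convergence analysis

We work under the law $\mathbb P$ in which the true parameter, now written $\theta$, is drawn from $\pi_0$. A statement that holds with probability one (w.p.1) under $\mathbb P$ holds almost surely for $\pi_0$-almost every $\theta^c$. For a discrete prior, this includes every $\theta^c$ of positive mass.

Let $\mathcal F_t=\sigma(x_1,y_1,\dots,x_t,y_t)$ and $\mathcal G_t=\sigma(\mathcal F_t,x_{t+1})$. The symbols $\mathbb E_t$, $\operatorname{Var}_t$, $\operatorname{Cov}_t$ denote conditioning on $\mathcal F_t$. The simulation is independent of $\theta$ given $\mathcal F_t$, so $\theta$ has law $\pi_t$ given either $\sigma$-field. Positive constants $c,C$ may change from line to line.

### 3.1. Convergence analysis for general models

**Assumption 3.1.** Each $H(\cdot,\theta)$ is differentiable. For every $r$ there is $L_r\in L^2(\pi_0)$ such that, for $|x|,|x'|\le r$,
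$$\mathbb E_{f(\cdot;x,\theta)}[h(x,\xi)^2]\le L_r(\theta)^2,\quad |\nabla H(x,\theta)|\le L_r(\theta),\quad |\nabla H(x,\theta)-\nabla H(x',\theta)|\le L_r(\theta)|x-x'|.$$

The parameter may be infinite-dimensional, and different parameters may generate the same data at any set of decisions.

**Assumption 3.2.**

(i) For every $p$ there is a constant $M_p$ with $\mathbb E_t|\zeta_t|^p\le M_p$.

(ii) There is $\sigma>0$ such that $\operatorname{Var}_t(v^\top\zeta_t)\ge\sigma^2\min\{|v|^2,\operatorname{Var}_t(v^\top\nabla H(x_t,\theta))\}$ for all $v$.

Part (ii) asks for noise only in directions where the gradient is uncertain. For the estimator of Section 2 it is automatic when $w(0+)>0$, as for mixtures of the mean and CVaR, because $q_t\ge w(0+)$. It also holds whenever $\operatorname{Cov}_t(\zeta_t)\succeq\sigma^2I$.

**Assumption 3.3.** The steps are positive and nonincreasing, $a_t=O(t^{-c})$ for some $c>0$, and $\sup_t(1/a_{t+1}-1/a_t)<\infty$.

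This implies $\sum a_t=\infty$, and it covers $a(t+t_0)^{-\gamma}$ for $0<\gamma\le1$. By Assumption 3.2(i) and the Borel–Cantelli lemma, $|\zeta_t|=O(t^\eta)$ w.p.1 for every $\eta>0$. We also need a standard estimate, proved in Appendix A.

**Lemma 3.4.** *Let Assumption 3.3 hold, and let $d_t$ be real martingale differences with bounded conditional moments of every order. Suppose $0<\lambda\le1/a_\tau$, $Z_\tau=0$, and $Z_{t+1}=(1-\lambda a_t)Z_t+a_td_t$. Then $Z_t\to0$ w.p.1, and $\|Z_t\|_{L^p}\le C_p(a_\tau/\lambda)^{1/2}$, where $C_p$ depends only on $p$ and the moment bounds.*

The posterior need not be consistent in this generality, but it is enough to learn the gradient at the current decision. Put
$$\Gamma_t(x)^2=\operatorname{tr}\operatorname{Cov}_t(\nabla H(x,\theta)),\qquad \mathcal B=\{\sup\nolimits_t|x_t|<\infty\}.$$

**Lemma 3.5.** *Under Assumptions 3.1–3.3, w.p.1 on $\mathcal B$,*
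$$\sum_t a_t^2\,\mathbf 1\{\Gamma_t(x_t)>\eta\}<\infty\quad\text{for every }\eta>0 .$$

The proof is in Appendix B. Each step taken at an uncertain gradient adds order $a_t^2$ to the quadratic variation of a posterior mean, and that variation is finite.

**Theorem 3.6.** *Let Assumptions 3.1–3.3 hold and let $\sum a_t^2=\infty$. Then, w.p.1 on $\mathcal B$,*
$$\lim_{T\to\infty}\frac{\sum_{t\le T}a_t^2|\nabla H(x_t,\theta)|^2}{\sum_{t\le T}a_t^2}=0. \tag{3.1}$$
*If every $H(\cdot,\theta)$ is $\mu$-strongly convex, then $x_t$ converges to the minimizer $x^*(\theta)$ of the true objective, w.p.1 on $\mathcal B$.*

*Proof.* Work on the event $\sup_t|x_t|\le r$. Let $\pi_\infty$ be the law of $\theta$ given $\mathcal F_\infty$, and put $G_t(x)=\mathbb E_t\nabla H(x,\theta)$. On the ball of radius $r$, the functions $G_t$ and $\Gamma_t$ have the common Lipschitz constant $\sup_t(\mathbb E_tL_r^2)^{1/2}<\infty$. By martingale convergence at rational points, they converge uniformly to their analogues $G_\infty,\Gamma_\infty$ under $\pi_\infty$.

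Condition on $\mathcal F_\infty$, and take a countable dense subset of $\{\Gamma_\infty=0\}$. Almost surely $\nabla H(\cdot,\theta)=G_\infty$ on this subset, and so on all of $\{\Gamma_\infty=0\}$ by continuity. By compactness, for each $\eta>0$ there is a random $\eta'>0$ such that, for large $t$,
$$\Gamma_t(x_t)\le\eta'\ \Longrightarrow\ |G_t(x_t)-\nabla H(x_t,\theta)|\le\eta .$$
Also $|\nabla R_t(x_t)-G_t(x_t)|\le\|w\|_2\Gamma_t(x_t)$. Lemma 3.5 therefore shows that the bounded sequence $\beta_t=\nabla R_t(x_t)-\nabla H(x_t,\theta)$ satisfies $\sum a_t^2\mathbf 1\{|\beta_t|>\eta\}<\infty$ for every $\eta>0$.

Write $H_t=H(x_t,\theta)$ and $\nabla H_t=\nabla H(x_t,\theta)$. Smoothness gives
$$a_t^2|\nabla H_t|^2\le a_t(H_t-H_{t+1})-a_t^2\nabla H_t^\top\beta_t-a_t^2\nabla H_t^\top\zeta_t+L_ra_t^3|\hat g_t|^2 .$$
Sum over $t\le T$. The first sum on the right is bounded, because $H_t$ is bounded and $a_t$ is monotone. The other three are $o(\sum_{t\le T}a_t^2)$. For the second, this follows from the bound on $\beta_t$. For the third, use the martingale strong law in the filtration enlarged by $\theta$. For the fourth, use $a_t|\hat g_t|^2\to0$. This proves (3.1).

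Now assume strong convexity. For rational $x$, the posterior law of $H(x,\theta)$ converges weakly together with its second moment, so its quantile function converges in $L^2$. The functions $R_t$ are equi-Lipschitz on balls. Hence they converge locally uniformly to a $\mu$-strongly convex function $R_\infty$. For rational $y$, the quantity $D_t=|x_t-y|^2$ obeys
$$D_{t+1}\le(1-\mu a_t)D_t+2a_t\big(R_\infty(y)-\min R_\infty+o(1)\big)-2a_t\zeta_t^\top(x_t-y).$$
Lemma 3.4, applied to $\zeta_t^\top(x_t-y)\mathbf 1\{|x_t|\le r\}$, gives $\limsup D_t\le2(R_\infty(y)-\min R_\infty)/\mu$. Letting $y$ approach the minimizer of $R_\infty$ shows that $x_t$ converges. By (3.1), the limit is $x^*(\theta)$. ∎

The next theorem shows that the step size condition cannot be weakened.

**Theorem 3.7.** *Let $w$ be nonconstant, let Assumption 3.3 hold, and let $\sum a_t^2<\infty$. Take $d=1$, the uniform prior on $\Theta=\{-1,1\}$, and*
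$$\xi\sim\mathcal N(\theta x,\nu^2),\qquad h(x,\xi)=\tfrac\mu2x^2+\xi,\qquad \mu=1+\sup_t(1/a_{t+1}-1/a_t).$$
*Fix $x_1$, $M_3$, and $\epsilon>0$. If $\nu$ is large enough, then for any estimator with $\mathbb E_t|\zeta_t|^3\le M_3$ and either value of $\theta^c$, we have $x_t\to0$ with probability at least $1-\epsilon$. The optimum is $-\theta^c/\mu\neq0$.*

*Proof.* Here $R_t(x)=\mu x^2/2+\rho_{\pi_t}(\theta x)$. Under the uniform law,
$$\rho(\theta)=\rho(-\theta)=\int_{1/2}^1w-\int_0^{1/2}w=:2c_1>0 .$$
By continuity, there is $\eta>0$ such that both risks are at least $c_1$ whenever the log odds $\ell_t=2\nu^{-2}\sum_{j\le t}x_jy_j$ satisfy $|\ell_t|\le\eta$. Let $T$ be the first time that $|\ell_t|>\eta$. For $t<T$ we have $x_t\nabla R_t(x_t)\ge\mu x_t^2+c_1|x_t|$. For all $t$ we have $|\nabla R_t(x_t)|\le\mu|x_t|+1$.

Fix $\theta^c$, and use the inequality $|x+\Delta|^3\le|x|^3+3x|x|\Delta+3|x|\Delta^2+|\Delta|^3$. For some $t_0$ and all $t_0\le t<T$,
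$$\begin{aligned}\mathbb E_t|x_{t+1}|^3&\le|x_t|^3-3a_t(\mu|x_t|^3+c_1x_t^2)+Ca_t^2(|x_t|+|x_t|^3)+Ca_t^3\\&\le(1-\mu a_t)|x_t|^3-c_1a_tx_t^2+Ca_t^3 .\end{aligned}$$
Divide by $a_t$, use $1/a_t-\mu\le1/a_{t-1}$, and telescope. The third moments up to time $t_0$ are bounded, so $\mathbb E\sum_{t<T}x_t^2\le C$. Since $\mathbb E_tx_{t+1}^2\le C(x_t^2+a_t^2)$, we obtain $\mathbb E\sum_{t\le T}x_t^2\le B$ for a constant $B$ that does not depend on $\nu$.

Doob's inequality now gives $\mathbb E\sup_{t\le T}|\ell_t|\le2B/\nu^2+4\sqrt B/\nu$. Thus $T<\infty$ has probability at most $\epsilon$ for large $\nu$. On $\{T=\infty\}$ we have $\sum x_t^2<\infty$ almost surely. ∎

In this example, the pathwise estimator $\mu x_t+\tilde\theta$ plus independent standard normal noise satisfies Assumption 3.2, with constants that do not depend on $\nu$. The two theorems therefore combine as follows.

**Corollary 3.8.** *Fix a spectral risk functional other than the expectation, and steps satisfying Assumption 3.3. Algorithm 2.1 converges to the true optimum w.p.1 on $\mathcal B$, for all strongly convex problems satisfying Assumptions 3.1 and 3.2, if and only if $\sum a_t^2=\infty$.*

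*Remark 3.9.* The model in Theorem 3.7 has a finite parameter space, and its densities are linearly independent at every $x\ne0$. It thus meets the identifiability condition of [15], which is imposed at almost every decision. The consistency argument there invokes linear independence at a limit point of the decisions. Here the limit is the single point at which it fails.

### 3.2. Convergence analysis for the conjugate Gaussian model

We now show that failure can be certain, even with smooth objectives and a prior of full support. Let $\theta=(\theta_0,\vartheta)\in\mathbb R\times\mathbb R^d$ have any nondegenerate Gaussian prior, let $A\succ0$, and take
$$\xi\sim\mathcal N(\theta_0+\vartheta^\top x,1),\qquad h(x,\xi)=\tfrac12x^\top Ax+\xi,\qquad a_t=at^{-\gamma},\quad 0<\gamma<1. \tag{3.2}$$
Assumption 3.1 holds, and the optimum is $x^*=-A^{-1}\vartheta$.

Write $|v|_M^2=v^\top Mv$. Let $m_t,\Sigma_t$ be the posterior mean and covariance of $\vartheta$. The posterior variance of $H(x,\theta)$ has the form
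$$s_t(x)^2=1/n_t+|x-u_t|_{\Sigma_t}^2,\qquad n_t=n_0+t,$$
where $u_t$ is the average of past decisions, adjusted for the prior. Up to an additive constant,
$$R_t(x)=\tfrac12x^\top Ax+m_t^\top x+\kappa s_t(x),\qquad\kappa=\int_0^1\Phi^{-1}(u)w(u)\,du,$$
where $\Phi$ is the standard normal distribution function. We have $\kappa>0$ unless $w$ is constant, and every $\kappa>0$ arises from some CVaR level. VaR at a level $\alpha>1/2$ gives the same objective with $\kappa=\Phi^{-1}(\alpha)$, so it is covered too.

Put $\delta_t=x_{t+1}-u_t$ and $r_t=s_t(x_{t+1})^2$. Gaussian conditioning gives
$$u_{t+1}=u_t+\frac{\delta_t}{n_t+1},\qquad\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+\frac{n_t}{n_t+1}\delta_t\delta_t^\top,\qquad m_{t+1}=m_t+\frac{\Sigma_t\delta_t\,\varepsilon_t}{\sqrt{1+r_t}}, \tag{3.3}$$
where $\varepsilon_t$ is standard normal and independent of $\mathcal G_t$. The decisions satisfy
$$x_{t+1}-x^*=(I-a_tA)(x_t-x^*)-a_t\big(m_t-\vartheta+\kappa\nabla s_t(x_t)+\zeta_t\big). \tag{3.4}$$
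The martingale $m_t$ converges, and $|\nabla s_t|^2\le\|\Sigma_t\|\le\|\Sigma_0\|$. Under Assumption 3.2(i), Lemma 3.4 applied in an eigenbasis of $A$ thus shows that $\mathbb P(\mathcal B)=1$.

**Theorem 3.10.** *In model (3.2), let $\kappa>0$, let $1/2<\gamma<1$, and let Assumption 3.2(i) hold. Then w.p.1 the sequence $(x_t,m_t,\Sigma_t)$ converges, and its limit satisfies*
$$\Sigma_\infty\succ0,\qquad Ax_\infty+m_\infty=0,\qquad x_\infty\neq x^* .$$

*Remark 3.11.* The slope is never learned in any direction, and cumulative regret is linear. Yet $x_\infty$ minimizes the limiting posterior mean objective. The intuition is that the term $\kappa s_t$ has curvature $\kappa\sqrt{n_t}\,\Sigma_t$ at $u_t$, which holds the decision near its past average. Small remaining displacements then move the believed gradient $Au_t+m_t$ like a geometric Brownian motion in the time $\log t$, and such a process tends to zero. In effect, the belief adjusts until it justifies the decision.

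The proof rests on three lemmas, each under the hypotheses of the theorem. Let $\hat x_t$ minimize $R_t$, and define
$$b_t=n_t|\hat x_t-u_t|_{\Sigma_t}^2,\qquad\|v\|_t^2=\sqrt{n_t}\,|v|_A^2+n_t|v|_{\Sigma_t}^2 .$$
Fix an integer $N$ with $N(\gamma-\frac12)\ge4$ and $N(1-\gamma)\ge4$, and put $\tau_k=k^N$. We use two terms.

- A time $\tau=\tau_k$ is *anchored* if $\|x_\tau-\hat x_\tau\|_\tau\le k^{-1/7}$.
- A time $t$ is *tracked* if $\|x_{t+1}-\hat x_t\|_t\le t^{-1/(8N)}$. This event belongs to $\mathcal G_t$.

The first lemma says that SGD follows $\hat x_t$ while $b_t$ is bounded.

**Lemma 3.12.** *W.p.1 the following hold.*

*(a) For some random $K$, infinitely many anchored times $\tau$ have $b_\tau\le K$.*

*(b) For every $K$ and every sufficiently large anchored $\tau$, each $t\ge\tau$ with $\max_{\tau\le j\le t}b_j\le K$ is tracked.*

The second says that a bounded $b_t$ has a fixed chance of becoming small.

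**Lemma 3.13.** *For $K\ge1$ and $\eta\in(0,1)$ there is $p>0$ with the following property for all large $\tau$. On $\{b_\tau\le K\}$, with probability at least $p$ given $\mathcal G_\tau$, there is $t\ge\tau$ with $\max_{\tau\le j\le t}b_j\le K+1$ such that $b_t\le\eta$ or $t$ is not tracked.*

The third says that a small $b_t$ leads to the event
$$\mathcal T=\Big\{\sum\nolimits_t|\delta_t|_{\Sigma_t}^2<\infty,\ \ Au_t+m_t\to0\Big\}.$$

**Lemma 3.14.** *There is $\eta\in(0,1)$ with the following property for all large $\tau$. On $\{b_\tau\le\eta\}$, with probability at least $1/2$ given $\mathcal G_\tau$, either $\mathcal T$ occurs or some $t\ge\tau$ with $\max_{\tau\le j\le t}b_j\le1$ is not tracked.*

The proofs are in Appendices C, D, and E. Their constants do not depend on the condition number of $\Sigma_t$, which is what permits arbitrary $d$.

*Proof of Theorem 3.10.* Fix an integer $K\ge1$. Let $\mathcal E_i$ be the event that, for some anchored $\tau\ge i$, some $t\ge\tau$ with $\max_{\tau\le j\le t}b_j\le K+1$ is not tracked. By Lemma 3.12(b), these events decrease to a null set.

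Apply Lemma 3.13, and then apply Lemma 3.14 at the first time that $b_t\le\eta$. At every large anchored $\tau$ with $b_\tau\le K$, this gives
$$\mathbb P(\mathcal T\cup\mathcal E_i\mid\mathcal G_\tau)\ge p/2 .$$
By Lévy's zero–one law, $\mathcal T\cup\mathcal E_i$ occurs almost surely on the event that there are infinitely many such $\tau$. Let $i\to\infty$ and take the union over $K$. Lemma 3.12(a) yields $\mathbb P(\mathcal T)=1$.

By (3.3), $\Sigma_{t+1}\succeq\exp(-|\delta_t|^2_{\Sigma_t})\Sigma_t$. On $\mathcal T$ we therefore have $\Sigma_\infty\succ0$ and $\sum|\delta_t|^2<\infty$. It follows that $\sum|\delta_t|/n_t<\infty$. So $u_t$ and $x_t$ have a common limit $x_\infty$, and $Ax_\infty+m_\infty=0$. Given $\mathcal F_\infty$, the vector $\vartheta$ has law $\mathcal N(m_\infty,\Sigma_\infty)$. Hence $x_\infty-x^*=A^{-1}(\vartheta-m_\infty)$ is conditionally a nondegenerate Gaussian vector, and it is nonzero w.p.1. ∎

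The last theorem gives the other side of the zero–one law. Its part (iii) shows that the failure above is caused by risk aversion.

**Theorem 3.15.** *In model (3.2), let Assumption 3.2 hold. For (ii) and (iii), assume also that $\operatorname{Cov}_t(\zeta_t)\succeq\sigma^2I$. The following hold w.p.1.*

*(i) If $\gamma\le1/2$, then $x_t\to x^*$ for every $\kappa\ge0$.*

*(ii) If $\gamma<1/2$, then $H(x_t,\theta)-H(x^*,\theta)=O(t^{-\gamma+\eta})$ for every $\kappa\ge0$ and $\eta>0$.*

*(iii) If $\kappa=0$ and $1/2<\gamma<2/3$, then $x_t\to x^*$.*

The proof is in Appendix F. By (ii), cumulative regret is $O(T^{1-\gamma+\eta})$. As $\gamma$ increases to $1/2$, this approaches the order $\sqrt T$ familiar from pricing with forced experimentation [11].

## 4. Conclusions

Bayesian-SGD extends to spectral risk functionals with decision-dependent data, provided that its steps are not square summable. With square-summable steps, any degree of risk aversion can stop learning. In the conjugate Gaussian model it does so almost surely. For polynomial steps $at^{-\gamma}$, one should therefore take $\gamma\le1/2$.

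Our general convergence theorem concerns unconstrained iterates on the event that they stay bounded, and it holds for prior-almost every parameter. Failure with probability one is proved only for model (3.2). Whether it holds for all regular parametric models that are not identified by a single decision remains open.

## Appendix A. Proof of Lemma 3.4

For $p\ge2$, the inequalities of Burkholder and Minkowski give
$$\|Z_t\|_{L^p}^2\le C_p\sum_{\tau\le j<t}a_j^2\prod_{j<i<t}(1-\lambda a_i)^2\le C_pa_\tau\sum_{\tau\le j<t}a_j\prod_{j<i<t}(1-\lambda a_i)\le C_p\frac{a_\tau}\lambda .$$
For even $p$ and large $t$, the binomial formula and Young's inequality bound the conditional mean of $Z_{t+1}^p$ by $(1-\lambda a_t)Z_t^p+Ca_t^{1+p/2}$. Choose $p$ so that the last term is summable. By the Robbins–Siegmund theorem [18], $Z_t^p$ converges and $\sum a_tZ_t^p<\infty$. Since $\sum a_t=\infty$, the limit is zero. ∎

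## Appendix B. Proof of Lemma 3.5

Fix $r,B,\epsilon>0$, a coordinate $i$, and a point $x^\circ$ with $|x^\circ|\le r$. Put
$$U=\partial_iH(x^\circ,\theta),\qquad U_t=\mathbb E_tU,\qquad\varphi_t(x)=\operatorname{Cov}_t(U,H(x,\theta)),$$
$$\mathcal A_t=\{|x_t|\le r,\ \mathbb E_tL_{r+1}^2\le B,\ |\nabla\varphi_t(x_t)|\ge\epsilon\}\in\mathcal F_t .$$
We have $\varphi_t(x_{t+1})=\mathbb E[(U_{t+1}-U_t)h(x_{t+1},y_{t+1})\mid\mathcal G_t]$. The Cauchy–Schwarz inequality gives
$$\sum_t\mathbb E\big[\varphi_t(x_{t+1})^2;\ \mathcal A_t,\ |x_{t+1}|\le r+1\big]\le B\sum_t\mathbb E(U_{t+1}-U_t)^2\le B\,\mathbb EU^2. \tag{B.1}$$

We now bound each summand from below. On $\mathcal A_t$, the gradient $\nabla\varphi_t$ is bounded by $B$ and is $B$-Lipschitz on the ball of radius $r+1$. Let $v=\nabla\varphi_t(x_t)$. Since $|v|^2=\operatorname{Cov}_t(U,v^\top\nabla H(x_t,\theta))$, we have $\operatorname{Var}_t(v^\top\nabla H(x_t,\theta))\ge\epsilon^4/B$. By Assumption 3.2, the variable $X=\varphi_t(x_t)/a_t-v^\top\hat g_t$ satisfies
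$$\mathbb E_tX^2\ge c_0>0,\qquad\mathbb E_tX^4\le8(\mathbb E_tX)^4+C\le C(\mathbb E_tX^2)^2 .$$
By the Paley–Zygmund inequality, $X^2\ge c_0/2$ with conditional probability bounded away from zero.

Also $|\nabla R_t(x_t)|\le\|w\|_2\sqrt B$ on $\mathcal A_t$. Hence $|\hat g_t|\le a_t^{-1/4}$ with conditional probability tending uniformly to one. On that event and for large $t$, we have $|x_{t+1}|\le r+1$ and $|\varphi_t(x_{t+1})/a_t-X|\le Ba_t^{1/2}$. The $t$-th summand in (B.1) is therefore at least $ca_t^2\mathbb P(\mathcal A_t)$ for large $t$. Thus $\sum a_t^2\mathbf 1_{\mathcal A_t}<\infty$ w.p.1.

Finally, suppose that $|x_t|\le r$, $\mathbb E_tL_{r+1}^2\le B$, and $\Gamma_t(x_t)>\eta$. Then $\operatorname{Var}_t(\partial_iH(x_t,\theta))>\eta^2/d$ for some $i$. Take $x^\circ$ from a fixed finite net, with $|x^\circ-x_t|\le\eta^2/(2dB)$. Then $\partial_i\varphi_t(x_t)\ge\eta^2/(2d)$, so one of finitely many events $\mathcal A_t$ occurs, with $\epsilon=\eta^2/(2d)$. Since $\sup_t\mathbb E_tL_{r+1}^2<\infty$ w.p.1, a union over integers $r$ and $B$ completes the proof. ∎

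## Appendix C. Proof of Lemma 3.12

Write $V_t=\Sigma_t^{-1}$ and $\mu=\lambda_{\min}(A)$. In the coordinates $z=\sqrt{n_t}\,\Sigma_t^{1/2}(x-u_t)$ we have $\sqrt{n_t}\,s_t=\sqrt{1+|z|^2}$. Consequently, in the norm $\|\cdot\|_t$, the function $\sqrt{n_t}\,s_t$ is 1-Lipschitz and $\sqrt{n_t}\,R_t$ has a uniformly bounded third derivative. Wherever $\sqrt{n_t}\,s_t(x)\le K$,
$$c_K\|v\|_t^2\le\sqrt{n_t}\;v^\top\nabla^2R_t(x)v\le C\|v\|_t^2. \tag{C.1}$$
For such $x$, put $\Delta=\min\{\|x-\hat x_t\|_t,1\}$. Integrate (C.1) along the part of the segment $[x,\hat x_t]$ within distance one of $x$, and use convexity on the rest. With a new $c_K$,
$$c_K\Delta\le|\nabla R_t(x)|_{V_t},\qquad c_K\Delta^2\le\sqrt{n_t}\,\big(R_t(x)-R_t(\hat x_t)\big). \tag{C.2}$$
These bounds hold uniformly if $\kappa$ is replaced by $\kappa+\omega$ with $0\le\omega\le1$.

Consider a block $[\tau,\tau']=[\tau_k,\tau_{k+1}]$, of length $\ell\asymp\tau/k$. The choice of $N$ gives $N\ge16$, $a_\tau\sqrt\tau=O(k^{-4})$, and $a_\tau\ell\ge ck^3$. Put $\omega=k^{-1/3}$ and $J_t=\sum_{j=\tau}^{t-1}r_j$.

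**Step 1: the objective changes little within a block.** We claim that w.p.1, for every $K$ and all large $k$, each $t\in[\tau,\tau']$ with $J_t\le K/k$ satisfies
$$\sup_x|\nabla R_t(x)-\nabla R_\tau(x)|_{V_\tau}\le\omega. \tag{C.3}$$
Moreover, $s_t$, $\Sigma_t$, and $\|\cdot\|_t$ are within factors $1+O(1/k)$ of their values at $\tau$.

Let $C_t$ be the posterior covariance of the full vector $\theta$. Since $C_{j+1}^{-1}\preceq(1+r_j)C_j^{-1}$, we have $e^{-J_t}C_\tau\preceq C_t\preceq C_\tau$. This proves the second claim. The formula $v^\top\nabla s_t(x)=(1,x)^\top C_t(0,v)/s_t(x)$ then gives $|\nabla s_t-\nabla s_\tau|_{V_\tau}=O(1/k)$.

The martingale $V_\tau^{1/2}(m_t-m_\tau)$ has conditionally Gaussian increments, and the covariance of the $j$-th increment has trace at most $r_j$. Stop it before $J_t$ exceeds $K/k$, which is possible because $r_j$ is $\mathcal G_j$-measurable. Its norm exceeds $\omega/2$ with probability at most $2d\exp(-k^{1/3}/(8dK))$. The Borel–Cantelli lemma gives (C.3).

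**Step 2: SGD comes close to the minimizer infinitely often.** The iterates are bounded, so $r_j$ is bounded and
$$\sum_{j<t}\log(1+r_j)=\log\det(C_0C_t^{-1})=O(\log t).$$
Hence there is a random $K$ with $J_{\tau'}\le K/k$ for infinitely many $k$. Take such a $k$, sufficiently large. Constants in this step may be random, but they do not depend on $k$.

Let $y$ minimize $R_\tau+\omega s_\tau$. It is $\mathcal F_\tau$-measurable, and its first-order condition shows that it is bounded uniformly in $k$. Let $E_t$ be the excess of $R_\tau+\omega s_\tau$ at $x_t$ over its minimum, and let $D_t=|x_t-y|^2$. By (C.3), strong convexity, and $|x_t-y|_{\Sigma_\tau}\le s_\tau(x_t)+s_\tau(y)$,
$$\nabla R_t(x_t)^\top(x_t-y)\ge E_t+\tfrac\mu2D_t-2\omega s_\tau(x_t).$$
Expanding $D_{t+1}$ gives
$$2E_t+\mu D_t\le\frac{D_t-D_{t+1}}{a_t}-2\zeta_t^\top(x_t-y)+4\omega s_\tau(x_t)+a_t|\hat g_t|^2 .$$
Multiply by $\nu_t=\min\{1,\tau^{-1}e^{k(t-\tau)/\ell}\}$ and sum over $\tau<t\le\tau+\ell/2$. We bound the four sums on the right in turn.

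1. We have $\nu_t/a_t-\nu_{t-1}/a_{t-1}\le\nu_t\big(k/(\ell a_t)+1/a_t-1/a_{t-1}\big)\le\mu\nu_t/2$. Summation by parts bounds the first sum by $O(1)+\frac\mu2\sum\nu_tD_t$.

2. The Dubins–Savage inequality [5] states that a square-integrable martingale $S$ with $S_0=0$ satisfies $\mathbb P(\exists j:S_j\ge\lambda\langle S\rangle_j+x)\le1/(1+\lambda x)$ for $\lambda,x>0$. Here $\langle S\rangle\le4M_2\sum\nu_tD_t$. By the Borel–Cantelli lemma, the second sum is at most $\frac\mu2\sum\nu_tD_t+k^2$ in every sufficiently late block.

3. Step 1 gives $\sum s_\tau(x_t)^2\le CJ_{\tau'}=O(\ell/\tau)$. Hence $\sum s_\tau(x_t)=O(\ell/\sqrt\tau)$.

4. Eventually $|\hat g_t|^2\le k$ throughout the block, so the fourth sum is $O(k^{-3}\ell/\sqrt\tau)$.

Since $k^2=o(\omega\ell/\sqrt\tau)$, these bounds give $\sum\nu_tE_t=O(\omega\ell/\sqrt\tau)$. All but $o(\ell)$ of the weights equal one. So some $t_0\in(\tau,\tau+\ell/2]$ has both $\sqrt\tau E_{t_0}=O(\omega)$ and $\sqrt\tau s_\tau(x_{t_0})=O(1)$.

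The second inequality in (C.2), applied with $\kappa+\omega$, gives $\|x_{t_0}-y\|_\tau=O(\omega^{1/2})$. Since $|\nabla R_\tau(y)|_{V_\tau}=\omega|\nabla s_\tau(y)|_{V_\tau}\le\omega$, the first gives $\|y-\hat x_\tau\|_\tau=O(\omega)$. After enlarging $K$, infinitely many blocks therefore contain a time $t_0\le\tau+\ell/2$ with
$$b_\tau\le K,\qquad J_{t_0}\le K/k,\qquad\|x_{t_0}-\hat x_\tau\|_\tau\le k^{-1/7}. \tag{C.4}$$

**Step 3: SGD stays close.** We claim that w.p.1, for every $K$ and all large $k$, if (C.4) holds for some $t_0\in[\tau,\tau+\ell/2]$, then:

- every $t\in[t_0,\tau')$ is tracked;
- $\tau'$ is anchored;
- $b_{\tau'}=b_\tau+o(1)$.

Let $Q=\nabla^2R_\tau(\hat x_\tau)$ and $e_t=x_t-\hat x_\tau$. The eigenvalues $\lambda_i$ of $Q$ lie in $[\mu,C\sqrt\tau]$, so $a_\tau\lambda_i\le1$. Suppose that $\|e_j\|_\tau\le1$ for $t_0\le j\le t$. Then $J_t=O(1/k)$, because $r_j\le s_\tau(x_{j+1})^2$. Step 1 and Taylor's formula give
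$$e_{t+1}=(I-a_tQ)e_t-a_t\zeta_t-a_t\psi_t,$$
where $\sqrt{n_\tau}\,|v^\top\psi_t|\le(\omega+C\|e_t\|_\tau^2)\|v\|_\tau$ for all $v$.

Use an orthonormal eigenbasis of $Q$. By (C.1), $\|e\|_\tau\asymp\tau^{1/4}\max_i\sqrt{\lambda_i}|e_i|$. In coordinate $i$, the terms $\psi_j$ contribute at most $\max_j|\psi_{j,i}|/\lambda_i$, and
$$\tau^{1/4}|\psi_{j,i}|/\sqrt{\lambda_i}\le C(\omega+\|e_j\|_\tau^2).$$
The noise contributes at most $2\max_j|Z_{j,i}|$, where $Z_{\cdot,i}$ is the process of Lemma 3.4 started at $\tau$, with rate $\lambda_i$ and inputs $\zeta_{j,i}$. Apply that lemma conditionally on $\mathcal F_\tau$ with $p=N+2$. A union bound over the block and the Borel–Cantelli lemma give, for all large $k$,
$$\tau^{1/4}\sqrt{\lambda_i}\max_j|Z_{j,i}|\le k(a_\tau\sqrt\tau)^{1/2}=O(1/k).$$
Therefore
$$\|e_{t+1}\|_\tau\le C\Big(k^{-1/7}e^{-\mu\sum_{j=t_0}^ta_j}+k^{-1/3}+\max_{t_0\le j\le t}\|e_j\|_\tau^2\Big).$$
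By induction, $\|e_t\|_\tau=O(k^{-1/7})$ on $[t_0,\tau']$. Substituting this bound back gives $\|e_{\tau'}\|_\tau=O(k^{-2/7})$. Finally, (C.2) and (C.3) at the point $\hat x_\tau$ give $\|\hat x_t-\hat x_\tau\|_t=O(k^{-1/3})$ throughout the block. The three claims follow.

Steps 2 and 3 prove part (a). Part (b) follows by applying Step 3 to successive blocks with $t_0=\tau$. ∎

## Appendix D. Proof of Lemma 3.13

Let $t$ be tracked, with $\eta<b_t\le K+1$. Write $n=n_t$, $b=b_t$, and $\varepsilon=\varepsilon_t$. In the coordinates $v=\sqrt n\,\Sigma_t^{1/2}(x-u_t)$, let $\hat z$ and $z$ represent $\hat x_t$ and $x_{t+1}$. Then $|\hat z|^2=b$ and $z=\hat z+o(1)$. All error terms below are uniform over such states.

The function $\sqrt nR_t$ is a convex quadratic plus $\kappa\sqrt{1+|v|^2}$. It is thus uniformly strongly convex on bounded sets, and its third derivative is bounded. Let $P$ be its inverse Hessian at $\hat z$, so that $0\prec P\preceq CI$. The posterior update gives
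$$ns_{t+1}^2=1+|v|^2-\frac{(1+z^\top v)^2}{n(1+r_t)},\qquad r_t=O(1/n), \tag{D.1}$$
and
$$\sqrt n\,(R_{t+1}-R_t)=\text{const}+\frac{\varepsilon\,z^\top v}{\sqrt{n(1+r_t)}}+\kappa\sqrt n\,(s_{t+1}-s_t).$$
The last term has gradient $O(1/n)$ on bounded sets.

Suppose $|\varepsilon|\le\log n$, and let $\hat z+\Delta$ represent $\hat x_{t+1}$. Local strong convexity of $R_t$ and convexity of $R_{t+1}$ give $|\Delta|=O((1+|\varepsilon|)/\sqrt n)$. The first-order condition then gives
$$\Delta=-P\big(\varepsilon z/\sqrt n+O((1+\varepsilon^2)/n)\big).$$
Put $\chi=\hat z^\top P\hat z$, so that $|P\hat z|\le C\sqrt\chi$ and $\hat z^\top Pz=\chi+o(1)$. Since $1+b_{t+1}=(n+1)s_{t+1}(\hat x_{t+1})^2$, equation (D.1) yields
$$\begin{aligned}b_{t+1}-b&=2\hat z^\top\Delta+|\Delta|^2-\frac{b(1+b)+o(1)}n\\&=-\frac{2\,\hat z^\top Pz}{\sqrt n}\,\varepsilon-\frac{b(1+b)}n+O\Big(\frac{(1+\varepsilon^2)(\sqrt\chi+o(1))}n\Big).\end{aligned}$$
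The event $|\varepsilon|>\log n$ has probability $o(1/n)$. So, for fixed $M>0$,
$$\mathbb E\big[e^{-M(b_{t+1}-b_t)}\mid\mathcal G_t\big]\ge1+\frac{M\eta-CM\sqrt\chi+2M^2\chi^2-o(1)}n,$$
where $C$ does not depend on $M$. Choose $M$ so large that $M\eta-CM\sqrt\chi+2M^2\chi^2\ge2$ for all $\chi\ge0$. This is possible because the first term dominates the second when $C\sqrt\chi\le\eta/2$, and the third dominates it otherwise.

Let $T$ be the first $t\ge\tau$ at which $b_t\notin(\eta,K+1]$ or $t$ is not tracked. For large $\tau$, the process $e^{-Mb_{t\wedge T}}$ is a bounded submartingale. Before $T$, its conditional increments are at least $e^{-M(K+1)}/n_t$. These are not summable, so $T<\infty$ w.p.1. Optional stopping gives
$$\mathbb P(b_T\le K+1\mid\mathcal G_\tau)\ge e^{-MK}-e^{-M(K+1)}=:p>0 .\qquad∎$$

## Appendix E. Proof of Lemma 3.14

Condition on $\mathcal G_\tau$. Change coordinates linearly so that $A=I$ and $\Sigma_\tau=\Lambda=\operatorname{diag}(\lambda_i)$. This preserves (3.3), $b_t$, and $\|\cdot\|_t$. For $t\ge\tau$, write $n=n_t$ and $g=u_t+m_t$, and set
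$$p_i=\frac{\kappa\lambda_i\sqrt n}{1+\kappa\lambda_i\sqrt n},\qquad Y_i=-(1-p_i)\sqrt{n\lambda_i}\;g_i\quad(1\le i\le d),\qquad Y_0=n^{-1/(16N)} .$$
Let $Y=Y(t)=(Y_0,\dots,Y_d)$. Also put
$$z=\sqrt n\Lambda^{1/2}\delta_t,\qquad\hat z=\sqrt n\Lambda^{1/2}(\hat x_t-u_t),\qquad S=\Lambda^{-1/2}\Sigma_t\Lambda^{-1/2}.$$
Then $b_t=\hat z^\top S\hat z$, and the first-order condition for $\hat x_t$ reads
$$Y_i=(1-p_i)\hat z_i+\frac{p_i(S\hat z)_i}{\sqrt{1+b_t}}. \tag{E.1}$$

**Step 1: an almost linear recursion.** Fix a small $\epsilon\in(0,1/2)$, to be chosen below. Put $I_t=\sum_{j=\tau}^{t-1}|\delta_j|_{\Sigma_j}^2$. If $I_t\le\epsilon$, then $(1-\epsilon)I\preceq S\preceq I$, and (E.1) implies
$$|Y|\ge\frac{(1-\epsilon)|\hat z|}{\sqrt{1+b_t}}\ge(1-\epsilon)\sqrt{\frac{b_t}{1+b_t}}. \tag{E.2}$$
Let $T$ be the first $t\ge\tau$ at which $I_t>\epsilon$, or $b_t>\epsilon$, or $t$ is not tracked. For large $\tau$ and $t<T$, tracking gives $|z-\hat z|\le\epsilon Y_0$. By (E.1), both $z_i$ and $(Sz)_i$ then equal $Y_i+O(\epsilon|Y|)$.

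When $n$ increases by one, the factor $(1-p_i)\sqrt{n\lambda_i}$ is multiplied by $1+(1-p_i)/(2n)+O(n^{-2})$. Hence (3.3) gives
$$Y_i(t+1)=\Big(1+\frac{1-p_i}{2n}+O(n^{-2})\Big)\Big(Y_i-\frac{(1-p_i)z_i}{n+1}-\frac{p_i(Sz)_i\,\varepsilon_t}{\kappa\sqrt{n(1+r_t)}}\Big).$$
For $t<T$ and $0\le i\le d$, it follows that
$$Y_i(t+1)-Y_i=-\frac{\alpha_iY_i+O(\epsilon|Y|)}n-\frac{\sigma_iY_i+O(\epsilon|Y|)}{\sqrt n}\,\varepsilon_t. \tag{E.3}$$
Here $\alpha_i=(1-p_i)/2$ and $\sigma_i=p_i/\kappa$ for $i\ge1$, while $\alpha_0=1/(16N)$ and $\sigma_0=0$. The error terms are $\mathcal G_t$-measurable. The coefficients are bounded, and $\alpha_i/2+\sigma_i^2/8\ge c_0$ for some $c_0\in(0,1)$. No constant depends on $\Lambda$.

**Step 2: a Lyapunov function.** Following the usual treatment of stabilization by multiplicative noise [12], we use a power smaller than one. For small $\omega>0$, let
$$Q_i=Y_i^2+\omega|Y|^2,\qquad W(Y)=\sum_{i=0}^dQ_i^{1/4}.$$
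Then $|Y|^{1/2}\le W\le C|Y|^{1/2}$. Define
$$\mathcal L=-\sum_j\alpha_jY_j\partial_j+\tfrac12\sum_{j,l}\sigma_j\sigma_lY_jY_l\,\partial_j\partial_l .$$
For fixed $i$, let $\langle\cdot\rangle$ denote the average over $j$ with weights $(\mathbf 1_{j=i}+\omega)Y_j^2/Q_i$. The total weight of $j\ne i$ is at most $\omega|Y|^2/Q_i\le1$. Direct differentiation gives
$$\begin{aligned}\mathcal LQ_i^{1/4}&=Q_i^{1/4}\Big(\tfrac14\langle\sigma^2\rangle-\tfrac12\langle\alpha\rangle-\tfrac38\langle\sigma\rangle^2\Big)\\&\le Q_i^{1/4}\Big(-c_0+C\frac{\omega|Y|^2}{Q_i}\Big)\le-c_0Q_i^{1/4}+C\omega^{1/4}|Y|^{1/2}.\end{aligned}$$
Fix $\omega$ so that $\mathcal LW\le-c_0W/2$.

The function $W$ is smooth away from zero and homogeneous of degree $1/2$. Apply Taylor's formula to (E.3) on $\{|\varepsilon_t|\le\log n\}$. The complementary event contributes $o(|Y|^{1/2}/n)$. For $t<T$ we obtain
$$\mathbb E[W(Y(t+1))\mid\mathcal G_t]\le W+\frac{\mathcal LW+(C_\omega\epsilon+o(1))|Y|^{1/2}}n\le\Big(1-\frac{c_0}{4n}\Big)W,$$
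once $\epsilon$ is fixed small enough and $\tau$ is large.

**Step 3: conclusion.** The process $(n_t/n_\tau)^{c_0/4}W(Y(t))$, stopped at $T$, is a nonnegative supermartingale. With probability at least $1/2$, it never exceeds twice its initial value. By (E.1), $|Y(\tau)|^2\le b_\tau+Y_0(\tau)^2\le2\eta$ for large $\tau$. On this event, therefore,
$$|Y(t)|^2\le C\eta\,(n_\tau/n_t)^{c_0}\quad(\tau\le t\le T),\qquad I_T\le C\sum_{\tau\le t<T}\frac{|Y(t)|^2}{n_t}\le C\eta .$$
Choose $\eta$ small relative to $\epsilon$. Then $I_T\le\epsilon$.

If $T<\infty$, then (E.2) gives $b_T\le\epsilon$. So $T$ is not tracked, and $\max_{\tau\le j\le T}b_j\le1$.

If $T=\infty$, then $I_\infty<\infty$ and $Y(t)\to0$. Since $(1-p_i)\sqrt{n\lambda_i}\to1/(\kappa\sqrt{\lambda_i})>0$, we get $g\to0$. So $\mathcal T$ occurs. ∎

## Appendix F. Proof of Theorem 3.15

Part (i) follows from Theorem 3.6 and $\mathbb P(\mathcal B)=1$. For the other parts, we first prove that for fixed $\lambda\in[0,1)$, w.p.1,
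$$\sum_{T\le t<3T}|\nabla R_t(x_t)|^2=o(T^{1-\lambda})\quad\Longrightarrow\quad\|\Sigma_t\|=O\big(t^{-(1-2\gamma+\lambda)}\big). \tag{F.1}$$

Let $T$ run over powers of two. Put $L=\lfloor T^\lambda\rfloor$ and $S_t=\sum_{j=t}^{t+L-1}a_j\zeta_j$ for $T\le t<2T$. Then $\mathbb E_tS_tS_t^\top\succeq\sigma^2La_{3T}^2I$. Within each residue class of $t$ modulo $L$, the matrices $S_tS_t^\top-\mathbb E_tS_tS_t^\top$ are martingale differences. Their total over all $t$ thus has $L^2$ norm $O(TLa_T^2\sqrt{L/T})$. By Chebyshev's inequality and the Borel–Cantelli lemma, eventually
$$\sum_tS_tS_t^\top\succeq cTLa_T^2I .$$
Under the hypothesis of (F.1),
$$\sum_t|x_{t+L}-x_t+S_t|^2\le L^2a_T^2\sum_{T\le j<3T}|\nabla R_j(x_j)|^2=o(TLa_T^2).$$
The matrix $\Sigma_{3T}^{-1}$ is a Schur complement of the posterior precision. So for every unit vector $v$,
$$v^\top\Sigma_{3T}^{-1}v\ge\min_{c'}\sum_{t\le3T}(v^\top x_t-c')^2\ge\tfrac14\sum_{T\le t<2T}\big(v^\top(x_{t+L}-x_t)\big)^2\ge cTLa_T^2 .$$
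Since $\Sigma_t$ is decreasing, (F.1) follows.

*Part (ii).* Here $\Gamma_t^2=\operatorname{tr}\Sigma_t$ is nonincreasing, so Lemma 3.5 gives $\Sigma_t\to0$. Together with (i), this yields $\nabla R_t(x_t)\to0$. By (F.1) with $\lambda=0$, we have $\|\Sigma_t\|=O(t^{-\nu})$ for $\nu=1-2\gamma>0$.

Suppose this bound holds for some $\nu>0$. The vector $\Sigma_t^{-1/2}(\vartheta-m_t)$ is standard normal, so
$$|m_t-\vartheta|^2+|\nabla s_t(x_t)|^2=O(t^{-\nu}\log t)\quad\text{w.p.1}.$$
Solve (3.4) from time $\lceil t/2\rceil$. The initial term decays faster than any power of $t$. The noise term is $O(t^{-\gamma/2+\eta})$ for every $\eta>0$, by Lemma 3.4 and the Borel–Cantelli lemma. Hence
$$|x_t-x^*|^2+|\nabla R_t(x_t)|^2=O\big(t^{-\min(\nu,\gamma)+\eta}\big)\quad\text{for every }\eta>0. \tag{F.2}$$
By (F.1), we may now replace $\nu$ by $1-2\gamma+\lambda$ for any $0\le\lambda<\min(\nu,\gamma)$. After finitely many repetitions, $\nu\ge\gamma$. Then (F.2) proves (ii).

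*Part (iii).* Now $g_t:=\nabla R_t(x_t)=Ax_t+m_t$ satisfies
$$g_{t+1}=(I-a_tA)g_t-a_tA\zeta_t+(m_{t+1}-m_t).$$
The three terms are orthogonal in $L^2$. For large $t$,
$$\mathbb E|g_{t+1}|^2\le(1-\lambda_{\min}(A)a_t)\,\mathbb E|g_t|^2+Ca_t^2+\mathbb E|m_{t+1}-m_t|^2 .$$
The last two terms are summable, so $\sum a_t|g_t|^2<\infty$ w.p.1. Thus (F.1) applies with $\lambda=1-\gamma$ and gives $\|\Sigma_t\|=O(t^{-(2-3\gamma)})$. Hence $m_t\to\vartheta$, and (3.4) with Lemma 3.4 gives $x_t\to x^*$. ∎
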